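\documentclass[11pt,a4paper]{article}
\usepackage{fullpage}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newcommand{\myparagraph}[1]{\par\smallskip\noindent\textbf{#1}\quad}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\newcommand{\prob}{\mathbb{P}}
\newcommand{\pos}{\mathrm{pos}}
\newcommand{\inv}{\mathrm{inv}}
\newcommand{\freq}{\#\mathrm{freq}}
\newcommand{\mul}{\mathrm{mul}}
\newcommand{\diag}{\mathrm{diag}}
\newcommand{\per}{\mathrm{per}}
\newcommand{\calD}{\mathcal{D}}
\newcommand{\qn}[1]{\langle #1\rangle}
\newcommand{\eps}{\varepsilon}

\title{Frequency Matrices of Mallows and Plackett--Luce Elections:\\
Optimal Computation, Hardness, and Approximation}
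\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The frequency matrix of a vote distribution says how likely each of the $m$
candidates is to take each position. Boehmer et al.\ (NeurIPS-2022) computed it
for the Mallows model by a dynamic program of size $\Theta(m^5)$, and
conjectured that the Plackett--Luce model also admits a polynomial-time
algorithm. We compute the Mallows matrix exactly with $O(m^2)$ arithmetic
operations. This is optimal, and improves on the cubic bound that follows from
other known methods. We also multiply this matrix by a vector with a near-linear
number of operations. For the Plackett--Luce model, we show that a single entry
can have exponentially many bits, and is $\#\mathrm{P}$-hard to compute even
when arithmetic has unit cost. On the other hand, we approximate the whole
matrix within $\eps$ using $O(m^2\log^7(m/\eps))$ operations, for arbitrary
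weights.
\end{abstract}

\section{Introduction}

Experiments in computational social choice rely on statistical models of
preferences, so it matters how these models relate to each other and to real
data. The map of elections of Szufa et al.~\cite{map} compares elections through
their \emph{frequency matrices}, which record how often each candidate takes
each position. Boehmer, Bredereck, Elkind, Faliszewski, and Szufa~\cite{source}
extended this approach from elections to vote distributions. Once the matrix of
a distribution is available, one can put the distribution on the map, or fit its
parameters to an election by searching for the closest matrix. Such a search
computes many matrices, and so does any study of how a model depends on the
number $m$ of candidates, a dependence that can be substantial~\cite{warning}.

For single-peaked and group-separable distributions, Boehmer et al.\ gave
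explicit formulas or simple recurrences. For the Mallows model they proved that
polynomially many arithmetic operations suffice~\cite[Theorem~3.8]{source}.
Their dynamic program has $\Theta(m^5)$ states, and they report that its memory
use limited them to $100$ candidates. The best bound that we know from other
work is $O(m^3)$. One gets it by tracking each candidate through the repeated
insertion process~\cite{rim}, or by summing the distribution of the height
function, found by Starr and Walters~\cite{starr} (see also
\cite[Proposition~3.1]{bufetov}). Gnedin and Olshanski~\cite{gnedin} found the
position distribution in the two-sided infinite model. For the finite model,
Awasthi et al.~\cite{awasthi} name the lack of closed forms for these
probabilities as a key difficulty.

Boehmer et al.\ left the Plackett--Luce model open and conjectured that its
matrix can be computed in polynomial time. Here the entries have a classical
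integral representation, which several recent works evaluate numerically. The
strongest result that we know is due to Inariba~\cite{inariba}, who also surveys
the others. His algorithm spends $O(m^2)$ operations on each node of a grid. The
size of the grid grows like $\sqrt m$, and also grows with the ratio between the
largest and the smallest weight. Thus, for bounded ratios and up to logarithmic
factors, it approximates the matrix with $m^{5/2}$ operations.

\myparagraph{Our Contribution.}
Our results fall into three groups. First, we compute the Mallows matrix exactly
with $O(m^2)$ operations, that is, with constantly many per entry
(Theorem~\ref{thm:mallows}). The algorithm rests on an identity that gives the
ratio between the two tails of a candidate's position. The identity also yields
a factorization, with which we multiply the matrix by any vector using
$O(m\log m\log\log m)$ operations (Theorem~\ref{thm:multiply}). So Mallows noise
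can be added to any frequency matrix at near-quadratic cost.

Second, we show that exact computation is intractable for the Plackett--Luce
model. If the entries are to be written as fractions, then the conjecture is
unconditionally false (Theorem~\ref{thm:bits}). If we only count arithmetic
operations, as Boehmer et al.\ do in their theorems, then computing one entry is
$\#\mathrm{P}$-hard in that cost model, and each of two well-known conjectures of
algebraic complexity rules out a polynomial bound (Theorem~\ref{thm:ops}).

Third, we approximate any row of the Plackett--Luce matrix within $\eps$ using
$O(m\log^7(m/\eps))$ operations (Theorem~\ref{thm:approx}). For the whole matrix
this lowers the exponent from $5/2$ to the optimal value $2$, and removes the
dependence on the weights. Two of the longer proofs are deferred to the appendix.

\section{Preliminaries}

We let $[m]=\{1,\dots,m\}$, and $[z^k]f$ is the coefficient of $z^k$ in a
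polynomial $f$. For a vector $a$ and a set $I$ of indices, we put
$a(I)=\sum_{\ell\in I}a_\ell$.

\myparagraph{Votes and Frequency Matrices.}
A \emph{vote} is a total order of the candidate set $C=\{c_1,\dots,c_m\}$. The
position of $c$ in a vote $v$ is $\pos_v(c)$, with $1$ for the top. For a
distribution $\calD$ over votes, the \emph{frequency matrix} $\freq(\calD)$ has
the entry $\prob_{v\sim\calD}[\pos_v(c_j)=i]$ in row $i$ and column $j$.

\myparagraph{Mallows Model \cite{mallows}.}
For $\phi\in[0,1]$, let $\qn{k}=1+\phi+\dots+\phi^{k-1}$ and
$Z_k=\qn{1}\qn{2}\cdots\qn{k}$, with $Z_0=1$. The Mallows distribution with
dispersion $\phi$ and central vote $v^*$ gives a vote $v$ the probability
$\phi^{\kappa(v,v^*)}/Z_m$, where $\kappa(v,v^*)$ counts the pairs of candidates
on which $v$ and $v^*$ disagree.

\myparagraph{Plackett--Luce Model \cite{luce,plackett}.}
Each candidate $c_j$ has a weight $w_j>0$. A vote is built from the top down.
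Each position goes to one of the remaining candidates, drawn with probability
proportional to its weight.

\myparagraph{Model of Computation.}
Unless we speak of bits, an algorithm is a finite program that works with real
numbers and has the constants $0$ and $1$. Each addition, subtraction,
multiplication, division, sign test, and memory access is one \emph{operation}.
Real numbers affect control flow and addressing only through sign tests. A
\emph{straight-line program} is a fixed sequence of operations with no tests.

We use two standard tools. Polynomials of degree at most $m$ can be multiplied
by a straight-line program of length $\mul(m)=O(m\log m\log\log m)$~\cite{ck}. A
straight-line program of length $s$ for a polynomial can be turned, with $O(s)$
work, into one of length $O(s)$ for all its first partial derivatives~\cite{bs}.

\section{Frequency Matrices for the Mallows Model}\label{sec:mallows}

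Changing the central vote only permutes the columns, so we fix it to be
$c_1\succ\dots\succ c_m$. We write $M$ for the frequency matrix and let
\[
  G_{i,j}=\prob[\pos_v(c_j)\le i].
\]
Thus $G_{0,j}=0$ and $M_{i,j}=G_{i,j}-G_{i-1,j}$.

\subsection{Computing the Matrix}

We compare the event that $c_j$ takes one of the positions $1,\dots,i$ with the
event that it takes one of the positions $i,\dots,m$. Each probability is a long
sum, but the two sums are proportional term by term.

\begin{lemma}\label{lem:tails}
For all $\phi\in(0,1]$ and $i,j\in[m]$ we have
\[
  \prob[\pos_v(c_j)\le i]=r_{i,j}\cdot\prob[\pos_v(c_j)\ge i],
  \qquad\text{where}\quad r_{i,j}=\phi^{j-i}\frac{\qn{i}}{\qn{m-i+1}}.
\]
\end{lemma}
\begin{proof}
For disjoint $X,Y\subseteq C$, let $\inv(X,Y)$ be the number of pairs
$(c_k,c_\ell)\in X\times Y$ with $k>\ell$. Suppose that $X$ and $Y$ partition
$C$. A vote that puts all of $X$ above all of $Y$ consists of an arbitrary order
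of $X$ and an arbitrary order of $Y$. It disagrees with the central vote on the
inversions of these two orders and on $\inv(X,Y)$ further pairs. This gives the
standard formula
\begin{equation}\label{eq:block}
  \prob[\text{$X$ is ranked above $Y$}]=\phi^{\inv(X,Y)}Z_{|X|}Z_{|Y|}/Z_m .
\end{equation}

Take $A\subseteq C\setminus\{c_j\}$ with $|A|=i-1$, and let
$B=C\setminus(A\cup\{c_j\})$. Let $E_A$ be the event that $A\cup\{c_j\}$ is
ranked above $B$, and let $E'_A$ be the event that $A$ is ranked above
$B\cup\{c_j\}$. As $A$ varies, the events $E_A$ partition
$\{\pos_v(c_j)\le i\}$ and the events $E'_A$ partition $\{\pos_v(c_j)\ge i\}$.

Suppose that exactly $k$ members of $A$ have index smaller than $j$. Then
$\inv(\{c_j\},B)=j-1-k$ and $\inv(A,\{c_j\})=i-1-k$. By~\eqref{eq:block},
\[
  \frac{\prob[E_A]}{\prob[E'_A]}
  =\frac{\phi^{\inv(A,B)+j-1-k}\,Z_iZ_{m-i}}
        {\phi^{\inv(A,B)+i-1-k}\,Z_{i-1}Z_{m-i+1}}=r_{i,j}.
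\]
The ratio does not depend on $A$, so summing over $A$ proves the lemma.
\end{proof}

Since $\prob[\pos_v(c_j)\ge i]=1-G_{i-1,j}$, the lemma is a first-order recurrence:
\begin{equation}\label{eq:rec}
  G_{i,j}=r_{i,j}\,(1-G_{i-1,j}),\qquad G_{0,j}=0 .
\end{equation}

\begin{theorem}\label{thm:mallows}
Given $m$, a central vote, and $\phi\in[0,1]$, any column of the Mallows
frequency matrix can be computed exactly with $O(m)$ operations, and the whole
matrix with $O(m^2)$ operations.
\end{theorem}
\begin{proof}
If $\phi=0$, then $M$ is the identity matrix. Otherwise, we tabulate $\phi^k$
and $\qn{k}$ for $k\in[m]$ with $O(m)$ operations, using
$\qn{k+1}=1+\phi\qn{k}$. Then each $r_{i,j}$, each step of~\eqref{eq:rec}, and
each difference $G_{i,j}-G_{i-1,j}$ costs $O(1)$ operations.
\end{proof}

Both bounds match the size of the output, so they are optimal. They carry over
to mixtures of constantly many Mallows models, including those of
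\cite[Remark~3.9]{source}.

\begin{example}
Let $m=4$, $\phi=\frac12$, and $j=2$. The multipliers $r_{i,2}$ are
$\frac4{15},\frac67,\frac73,\frac{15}2$. By~\eqref{eq:rec}, the values $G_{i,2}$
are $\frac4{15},\frac{22}{35},\frac{13}{15},1$. Hence the second column of $M$
is $\frac1{105}(28,38,25,14)$.
\end{example}

\begin{remark}
The recurrence can be run without amplifying rounding errors. The multiplier
$r_{i,j}$ increases with $i$. We use~\eqref{eq:rec} as long as $r_{i,j}\le1$,
and get the other values from $G_{m,j}=1$ and $G_{i-1,j}=1-G_{i,j}/r_{i,j}$.
Every step multiplies the inherited error by a number of modulus at most~$1$. So
if each step adds an error of at most $\delta$, then all $G_{i,j}$ are correct
within $m\delta$. Choosing the direction in this way is a known device for
polynomial deflation~\cite{pw,inariba}.
\end{remark}

\subsection{Adding Mallows Noise}

Given a distribution $\calD$, we can draw a vote from it and use that vote as
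the center of a Mallows distribution. The resulting distribution has frequency
matrix $M\cdot\freq(\calD)$~\cite[Remark~3.10]{source}. To avoid a general
matrix product, we solve~\eqref{eq:rec} in a form that separates $i$ from $j$.
For $\phi\in(0,1)$ and integers $a,k\ge0$, let
$(a)_k=\prod_{\ell=0}^{k-1}(1-\phi^{a-\ell})$. This product is zero exactly if $k>a$.

\begin{lemma}\label{lem:formula}
For all $\phi\in(0,1)$, $i\in\{0,\dots,m\}$, and $j\in[m]$ we have
\[
  G_{i,j}=\sum_{k=1}^{m}\phi^{j-k}\,\frac{(i)_k\,(j-1)_{k-1}}{(m)_k}.
\]
\end{lemma}
\begin{proof}
The sum is zero for $i=0$, so it suffices to check that it
satisfies~\eqref{eq:rec}. We rewrite this recurrence as
\[
  \phi^{-j}(\phi^i-\phi^{m+1})\,G_{i,j}+(1-\phi^i)\,G_{i-1,j}=1-\phi^i .
\]
Substitute the sum into the left-hand side. As
$(1-\phi^i)(i-1)_k=(i)_k(1-\phi^{i-k})$, the $k$-th term is
$(i)_k(j-1)_{k-1}/(m)_k$ times
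\[
  \phi^{i-k}-\phi^{m+1-k}+\phi^{j-k}(1-\phi^{i-k})
  =(1-\phi^{m+1-k})-(1-\phi^{i-k})(1-\phi^{j-k}).
\]
So this term equals $u_k-u_{k+1}$, where $u_k=(i)_k(j-1)_{k-1}/(m)_{k-1}$. The
terms add up to $u_1-u_{m+1}=1-\phi^i$, as required.
\end{proof}

\begin{theorem}\label{thm:multiply}
Given $\phi\in[0,1]$ and $x\in\mathbb{R}^m$, the vector $Mx$ can be computed
exactly with $O(m\log m\log\log m)$ operations. Hence, given $\freq(\calD)$, we
can compute $M\cdot\freq(\calD)$ with $O(m^2\log m\log\log m)$ operations.
\end{theorem}
\begin{proof}
For $\phi=0$ the matrix $M$ is the identity, and for $\phi=1$ all its entries
are $1/m$. So let $\phi\in(0,1)$ and put $\Pi_a=(a)_a$. For $k\le a$ we have
$(a)_k=\Pi_a/\Pi_{a-k}$. Let $A$ and $B$ be the lower triangular $m\times m$
matrices with $A_{i,k}=1/\Pi_{i-k}$ and $B_{j,k}=\phi^{j-k}/\Pi_{j-k}$ on and
below the diagonal. Lemma~\ref{lem:formula} says that
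\[
  (G_{i,j})_{i,j\in[m]}
  =\diag(\Pi_i)\cdot A\cdot\diag(\Pi_{m-k}/\Pi_m)\cdot B^{\top}\cdot\diag(\Pi_{j-1}).
\]
All the numbers involved can be tabulated with $O(m)$ operations. The matrices
$A$ and $B^\top$ are triangular and Toeplitz, so applying either of them to a
vector is one polynomial multiplication. We thus obtain $Gx$ with $O(\mul(m))$
operations, and $Mx$ consists of its consecutive differences.
\end{proof}

In particular, the $\phi$-Walsh and $\phi$-Conitzer matrices that Boehmer et al.\
fit to real-world elections can be computed at near-quadratic cost.

\section{Frequency Matrices for the Plackett--Luce Model}

We now turn to the conjecture. We write $F$ for the frequency matrix of the
Plackett--Luce distribution with weights $w_1,\dots,w_m$.

\subsection{Setup}

Let $X_1,\dots,X_m$ be independent exponential variables with rates
$w_1,\dots,w_m$. It is classical that ordering the candidates by increasing
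$X_\ell$ gives a Plackett--Luce vote (see, e.g., \cite[Theorem~2.1]{cdk}). Put
$q_\ell(t)=e^{-w_\ell t}$ and $p_\ell(t)=1-q_\ell(t)$. Conditioning on $X_j=t$
gives the known formula (see \cite[Theorem~2.2]{inariba})
\begin{equation}\label{eq:integral}
  F_{i,j}=\int_0^\infty g_{i,j}(t)\,dt,\qquad
  g_{i,j}(t)=w_jq_j(t)\cdot[z^{i-1}]\prod_{\ell\ne j}\bigl(q_\ell(t)+p_\ell(t)z\bigr).
\end{equation}
In particular, let $n=m-1$ and consider a candidate of weight $x$ whose
opponents have weights $a_1,\dots,a_n$. This candidate is ranked last with probability
\begin{equation}\label{eq:last}
  \lambda(x,a)=\int_0^\infty xe^{-xt}\prod_{\ell=1}^n(1-e^{-a_\ell t})\,dt
  =\sum_{I\subseteq[n]}(-1)^{|I|}\frac{x}{x+a(I)} .
\end{equation}

\subsection{Exact Computation}\label{sec:exact}

Our lower bounds concern the single entry $\lambda$. They use the usual encoding
of exact covers as subset sums. Given nonempty sets $S_1,\dots,S_n\subseteq[u]$
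of equal size, let
\begin{equation}\label{eq:encoding}
  a_\ell=\sum_{k\in S_\ell}(n+1)^{k-1},\qquad T=\sum_{k\in[u]}(n+1)^{k-1}.
\end{equation}
Then $1\le a_\ell\le T$. No carries occur in base $n+1$, so $a(I)=T$ if and only
if $I$ is an \emph{exact cover}, that is, the sets $S_\ell$ with $\ell\in I$
partition $[u]$. All exact covers have the same size $d$, and we write
$\nu\le2^n$ for their number. Deciding if $\nu>0$ is NP-hard, as it includes
three-dimensional matching~\cite{karp}. Computing $\nu$ is
$\#\mathrm{P}$-hard, as it includes counting perfect matchings in bipartite
graphs~\cite{valiant}.

We first measure the cost in bits.

\begin{theorem}\label{thm:bits}
Let the weights be positive integers given in binary.
\begin{enumerate}
\item There are $m$ weights, each with at most $m$ bits, for which the reduced
  denominator of $\lambda$ has $\Omega(2^m)$ bits.
\item It is NP-hard to decide if the reduced denominator of $\lambda$ is even.
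\end{enumerate}
\end{theorem}
\begin{proof}
For the first claim, take $x=1$ and $a_\ell=2^{\ell-1}$. By~\eqref{eq:last},
$\lambda$ has the form $\sum_{k=1}^{2^n}\pm1/k$. A prime in $(2^{n-1},2^n]$
divides exactly one of these denominators, so it divides the reduced denominator
of $\lambda$. By the prime number theorem, the product of these primes is
$2^{\Omega(2^n)}$.

For the second claim, start from~\eqref{eq:encoding} and let $R$ be the least
integer with $2^R>T+a([n])$. Add an opponent of weight $a_0=2^R-T$, and let
$x=2^{R+n+1}-2^R$. A set $I\subseteq\{0,\dots,n\}$ has $a(I)=2^R$ exactly if it
consists of $0$ and an exact cover. These $\nu$ sets have equal size, so together
they contribute $\pm\nu(1-2^{-n-1})$ to~\eqref{eq:last}. For every other set we
have $0<|a(I)-2^R|\le2^R$, so $2^{R+1}$ does not divide $x+a(I)$. Since $2^R$
divides $x$, the term of such a set has an odd reduced denominator. As
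$\nu\le2^n$, the reduced denominator of $\lambda$ is even if and only if $\nu>0$.
\end{proof}

The first claim rules out writing the entries as fractions in polynomial time.
The second one, unless $\mathrm{P}=\mathrm{NP}$, also rules out every compressed
output from which the parity of the denominator can be read efficiently.

Long numbers need not be an obstacle when arithmetic has unit cost, so this
model needs a separate argument. We recall two conjectures. The
\emph{$\tau$-conjecture} of Shub and Smale~\cite{shubsmale} says that a nonzero
polynomial in $\mathbb{Z}[x]$ that is computed from $1$ and $x$ by $k$ additions,
subtractions, and multiplications has at most $(1+k)^{O(1)}$ integer roots. The
conjecture $\mathrm{VNP}\not\subseteq\overline{\mathrm{VP}}$ (see
\cite{burgisser}) says that the $d\times d$ permanent is not a coefficientwise
limit of polynomials with arithmetic circuits of size $d^{O(1)}$, where the
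circuits may use arbitrary complex constants.

\begin{theorem}\label{thm:ops}
Suppose that an algorithm computes $\lambda$ exactly, for all positive weights,
with at most $s(m)$ operations.
\begin{enumerate}
\item If $s$ is a polynomial, then every function in $\#\mathrm{P}$ can be
  computed with polynomially many operations.
\item If $s$ is a polynomial, then $\mathrm{VNP}\subseteq\overline{\mathrm{VP}}$.
\item If the $\tau$-conjecture holds, then $s(m)=2^{\Omega(m)}$.
\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app:ops}. The algorithm only has to work for
positive weights, but we extract from it a straight-line program for the
rational function~\eqref{eq:last}. We then use this program at negative values
of $x$, where the poles of $\lambda$ reveal the subset sums. The third bound is
tight up to the constant in the exponent, because~\eqref{eq:last} has $2^{m-1}$ terms.

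\begin{remark}
Large weights are necessary in Theorem~\ref{thm:bits}. For integer weights with
sum $W$, the substitution $y=e^{-t}$ turns~\eqref{eq:integral} into the integral
over $[0,1]$ of a polynomial of degree less than~$W$. So $F$ can be computed
exactly in time polynomial in $W$.
\end{remark}

\subsection{Approximate Computation}\label{sec:approx}

Fix a position $i$ and $\eps\in(0,\frac12]$, and write $g_j$ for $g_{i,j}$. Let
$L=\lceil\log_2(m/\eps)\rceil+L_0$, where $L_0\ge10$ is a sufficiently large
absolute integer constant. Let $N(t)$ be the number of indices $\ell$ with
$X_\ell\le t$. Its mean and variance are
\[
  \mu(t)=\sum_{\ell=1}^m p_\ell(t),\qquad
  \sigma^2(t)=\sum_{\ell=1}^m p_\ell(t)q_\ell(t).
\]

We give each row its own quadrature grid. A large variance requires a fine grid,
but it also confines the integrands of the row to a short interval. The two
effects cancel, and polylogarithmically many nodes suffice. (Inariba
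\cite[Section~3.3]{inariba} uses the variance in a Gaussian estimate of the
width of the integrands, from which he selects one step size for all rows.) The
next two lemmas make the two effects precise. The first one is proved in
Appendix~\ref{app:window}.

\begin{lemma}\label{lem:window}
With $O(mL^2)$ operations we can find an integer $K\ge L$ and numbers
$0<t_-\le t_+$ such that:
\begin{enumerate}
\item $\sigma^2(t)\le3K^2$ for all $t\in[t_-,t_+]$;
\item the integral of $\sum_jg_j$ over $(0,\infty)\setminus[t_-,t_+]$ is at most $2m2^{-L}$;
\item $\ln(t_+/t_-)\le8L^2/K$.
\end{enumerate}
\end{lemma}

Each $g_j$ is an entire function. Put $\eta=1/(KL)$.

\begin{lemma}\label{lem:disc}
If $t\in[t_-,t_+]$ and $\zeta\in\mathbb{C}$ satisfy $|\zeta-t|\le\eta t$, then
$|g_j(\zeta)|\le e^4/t$ for all $j\in[m]$.
\end{lemma}
\begin{proof}
Let $b_\ell=|q_\ell(\zeta)|+|p_\ell(\zeta)|\ge1$. At $\zeta$, the coefficient
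in~\eqref{eq:integral} has modulus at most $\prod_{\ell=1}^m b_\ell$. Also,
$|w_jq_j(\zeta)|\le w_je^{-w_jt/2}\le1/t$. So it suffices to show that
$\prod_\ell b_\ell\le e^4$. Fix $\ell$ and write $y=w_\ell t$, $p=p_\ell(t)$,
$q=q_\ell(t)$, and $\Delta=q_\ell(\zeta)-q$.

If $y>L$, then $b_\ell\le1+2|q_\ell(\zeta)|\le1+2e^{-(1-\eta)L}\le1+2^{1-L}$.

Suppose that $y\le L$. For $c>0$ we have
$|c\pm\Delta|\le(|c\pm\Delta|^2+c^2)/(2c)=c\pm\operatorname{Re}\Delta+|\Delta|^2/(2c)$.
Since $p+q=1$, this gives
\[
  b_\ell=|q+\Delta|+|p-\Delta|\le1+\frac{|\Delta|^2}{2pq}.
\]
From $e^y\ge1+y$ we get $y\le p(1+y)$. As $K\ge L\ge10$, it follows that
\[
  |\Delta|\le q(e^{y\eta}-1)\le qy\eta e^{y\eta}
  \le pq\,\frac{1+L}{KL}\,e^{1/K}\le\frac{\sqrt2\,pq}{K}.
\]
Hence $b_\ell\le1+pq/K^2$. Combining the two cases, we obtain
$\prod_\ell b_\ell\le\exp(\sigma^2(t)/K^2+m2^{1-L})\le e^4$.
\end{proof}

Our model has no exponential function, so we approximate it. Given $y\ge0$ and
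an integer $k\ge1$, we can find with $O(k)$ operations a number $\tilde q$ such that
\begin{equation}\label{eq:exp}
  \tilde q\in[0,1]\qquad\text{and}\qquad(1+y)\,|\tilde q-e^{-y}|\le2^{-k}.
\end{equation}
Indeed, if $y>2k+2$ we take $\tilde q=0$. Otherwise, we take the reciprocal of a
Taylor polynomial of $e^y$ of degree $O(k)$.

\begin{theorem}\label{thm:approx}
There is a deterministic algorithm that, given positive weights $w_1,\dots,w_m$,
a position $i$, and $\eps\in(0,\frac12]$, computes numbers $\tilde F_{i,j}$ with
$\sum_{j=1}^m|\tilde F_{i,j}-F_{i,j}|\le\eps$ using $O(m\log^7(m/\eps))$
operations. In particular, $O(m^2\log^7(m/\eps))$ operations suffice for the
whole matrix.
\end{theorem}
\begin{proof}
We apply Lemma~\ref{lem:window} and split $[t_-,t_+]$, from left to right, into
cells $[t,t+h]$ with $h=\eta t/4$; the last cell may be shorter. As
$\ln(1+\eta/4)\ge\eta/8$, there are at most $1+(8L^2/K)\cdot8KL=O(L^3)$ cells.

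On each cell we replace $g_j$ with the polynomial $f_j$ of degree less than $L$
that interpolates it at the nodes $\xi_k=t+kh/(L-1)$, $0\le k<L$. For $\xi$ in
the cell, Hermite's remainder formula states that
\[
  g_j(\xi)-f_j(\xi)=\frac1{2\pi\mathrm{i}}\oint_{|\zeta-t|=4h}
  \frac{g_j(\zeta)}{\zeta-\xi}\prod_{k=0}^{L-1}\frac{\xi-\xi_k}{\zeta-\xi_k}\,d\zeta .
\]
The circle is at distance $3h$ from the cell, and Lemma~\ref{lem:disc} applies
on it. Thus $|g_j(\xi)-f_j(\xi)|\le\frac43e^43^{-L}/t$. Since $h\le t$, the
replacement changes the integral over the cell by $O(3^{-L})$. The integral of
$f_j$ over the cell is $h\sum_k\omega_kg_j(\xi_k)$, where $\omega_k$ is the
integral over $[0,1]$ of the $k$-th Lagrange basis polynomial for $L$ equally
spaced nodes. These weights are rational, satisfy $|\omega_k|\le L^L$, and can
be computed once with $O(L^3)$ operations.

It remains to evaluate $g_1,\dots,g_m$ at a node $\xi$. Let $\delta=2^{-L^2}$.
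Using~\eqref{eq:exp} with $k=L^2$, we find approximations $\tilde q_\ell$ of all
the $q_\ell(\xi)$ with $O(mL^2)$ operations. We then compute
\[
  \gamma_j=[z^{i-1}]\prod_{\ell\ne j}\bigl(\tilde q_\ell+(1-\tilde q_\ell)z\bigr)
  \qquad\text{for all } j\in[m].
\]
To do so, consider
$\Phi(\alpha,\beta)=[z^{i-1}]\prod_{\ell=1}^m(\alpha_\ell+\beta_\ell z)$.
Multiplying the factors along a balanced binary tree gives a straight-line
program of length $O(\mul(m)\log m)$ for $\Phi$. The number $\gamma_j$ is
$\partial\Phi/\partial\alpha_j$ at $\alpha_\ell=\tilde q_\ell$,
$\beta_\ell=1-\tilde q_\ell$. So, by~\cite{bs}, all the $\gamma_j$ together cost
$O(\mul(m)\log m)=O(mL^3)$ operations.\footnote{According to
Inariba~\cite{inariba}, Wolters uses a differentiation pass of this kind to get
the expected prizes of all players in a poker tournament.}

We use $w_j\tilde q_j\gamma_j$ in place of $g_j(\xi)$. The number $\gamma_j$ is
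the probability of an event determined by $m-1$ independent coins, each with its
bias off by at most $\delta$. So it lies in $[0,1]$ and is within $m\delta$ of
the true coefficient. By~\eqref{eq:exp} and $w_j\xi q_j(\xi)\le1$, we get
$\xi\,|w_j\tilde q_j\gamma_j-g_j(\xi)|\le(m+1)\delta$. Note that $h\le\xi$.

There are $O(L^4)$ nodes, so the algorithm uses $O(mL^7)$ operations. Summed over
$j$, the errors of truncation, interpolation, and evaluation are at most
\[
  2m2^{-L}+O(mL^33^{-L})+O\bigl(m^2L^{L+4}2^{-L^2}\bigr)=O(m2^{-L}),
\]
where we use $m\le2^L$. For large enough $L_0$, this is at most $\eps$.
\end{proof}

So the conjecture is true once any finite precision is accepted. This holds also
in terms of bits, and even with relative error.

\begin{corollary}
For rational weights, all entries of $F$ can be approximated within a factor of
$1\pm\eps$ by a deterministic Turing machine, in time polynomial in the input
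length and $\log(1/\eps)$.
\end{corollary}
\begin{proof}
Every vote has probability at least $\rho=(w_{\min}/(mw_{\max}))^m$, so every
entry is at least $\rho$. We run the above algorithm with error $\eps\rho$, for
which $L$ is polynomial, and we compute each $\gamma_j$ by expanding its product
directly. The numbers $t_-$ and $t_+$ come from $O(L)$ bisection steps on
intervals with short rational endpoints (see Appendix~\ref{app:window}). Hence
they, the nodes, the numbers $\tilde q_\ell$, the products, and the final sums
are all rationals of polynomial length.
\end{proof}

\section{Summary}

The Mallows frequency matrix can be computed exactly with constantly many
operations per entry, and applied to a vector at near-linear cost. The
Plackett--Luce matrix can be approximated with polylogarithmically many
operations per entry, whereas its exact computation is intractable. This last
statement is unconditional for output as fractions, and conditional in the
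unit-cost model.

We have neither optimized the logarithmic factors in Theorem~\ref{thm:approx}
nor implemented that algorithm, so we make no claim about its speed in practice.
It remains open whether near-quadratic cost also suffices for relative error,
and whether Lemma~\ref{lem:tails} has a counterpart for generalized Mallows
models with several dispersion parameters.

\appendix

\section{Missing Material From Section~\ref{sec:exact}}\label{app:ops}

Following the path of a generic input, and simulating such an input by repeated
squaring, are standard techniques~\cite{shubsmale,abkm}. We need the following
well-known fact. The \emph{norm} of a polynomial is the sum of the absolute
values of its coefficients.

\begin{lemma}\label{lem:generic}
Let $P\in\mathbb{Z}[y_0,\dots,y_n]$ be nonzero, with degree less than $D$ and
norm less than $\beta$. Then $P$ vanishes neither at
$(\beta,\beta^D,\dots,\beta^{D^n})$ nor at
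$(\beta^{-1},\beta^{-D},\dots,\beta^{-D^n})$.
\end{lemma}
\begin{proof}
The substitution $y_\ell=y^{D^\ell}$ sends distinct monomials of $P$ to distinct
monomials, so it gives a nonzero integer polynomial in $y$ with the same norm.
At $y=\beta$ its highest term exceeds, in modulus, all the others together. At
$y=1/\beta$ its lowest term does.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:ops}]
Let $m=n+1$ and $s=s(m)$; we may assume that $s\ge m$. Take an integer $r>s$,
and let $D=2^r$ and $\beta=2^D$. The point
$w^*=(\beta,\beta^D,\dots,\beta^{D^n})$ can be computed with $O(mr)$ operations
by repeated squaring. We run the algorithm on $(x,a)=w^*$ and record the
arithmetic operations that it performs. They form a straight-line program $\Gamma$.

Write each value computed by $\Gamma$ as a quotient of two integer polynomials
in $(x,a)$, using the usual rules for fractions and never cancelling. Each step
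takes at most four additions, subtractions, and multiplications of these
polynomials. By induction, after $k$ steps they have degree at most $2^k$ and
norm at most $2^{2^k-1}$. No denominator vanishes at $w^*$. By
Lemma~\ref{lem:generic}, each value whose sign is tested is either identically
zero or nonzero at $w^*$. Hence the algorithm follows the same path on a
neighborhood of $w^*$, and so the output of $\Gamma$ equals~\eqref{eq:last} as a
rational function. We now prove the three claims in turn.

\myparagraph{Counting.}
We show how to compute the number $\nu$ of exact covers, given $a$ and $T$
from~\eqref{eq:encoding}. Choose a polynomially bounded $r>s$ such that
\[
  \beta>(2T+2)^{2^s}\qquad\text{and}\qquad\beta>2^{n+1}(n+2),
\]
and obtain $\Gamma$ as above. Put $\delta_\ell=\beta^{-D^\ell}$ for
$0\le\ell\le n$. We run $\Gamma$ at $x'=\delta_0-T$ and
$a'_\ell=a_\ell+\delta_\ell$. Shifting the variables by $(-T,a_1,\dots,a_n)$
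keeps the degree of each of our polynomials, and multiplies its norm by at most
$(T+1)^{2^s}$. So, by Lemma~\ref{lem:generic}, no division by zero occurs. We obtain
\[
  \frac{\delta_0}{x'}\,\lambda(x',a')
  =\sum_{I\subseteq[n]}(-1)^{|I|}\frac{\delta_0}{a(I)-T+\delta_0+\delta(I)},
  \qquad\text{where } 0\le\delta(I)\le n\delta_0^2 .
\]
If $I$ is an exact cover, then its fraction is within $n\delta_0$ of $1$, and all
these terms have the same sign. For any other $I$, the denominator has modulus at
least $\frac12$, so the fraction has modulus at most $2\delta_0$. Thus the
modulus of the sum is within $2^n(n+2)\delta_0<\frac12$ of $\nu$, and binary
search finds $\nu$. All of this takes polynomially many operations, and
computing $\nu$ is $\#\mathrm{P}$-hard.

\myparagraph{The Permanent.}
Apply~\eqref{eq:encoding} to the $n=d^2$ edges of the complete bipartite graph
$K_{d,d}$. The exact covers are its perfect matchings. Let
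$\psi(x,a)=\lambda(x,a)/x$ and, for $\delta\in(0,1)$ and variables
$y_1,\dots,y_n$, let
\[
  H_\delta(y)=(-1)^d\delta\,\psi(\delta-T,\,a-\delta y)
  =\sum_{I\subseteq[n]}\frac{(-1)^{|I|+d}\,\delta}{a(I)-T+\delta-\delta\cdot y(I)} .
\]
As $\delta\to0$, the Taylor coefficients of $H_\delta$ at $y=0$ tend to those of
$\sum_I1/(1-y(I))$, where from now on $I$ ranges over perfect matchings. The
homogeneous part of degree $k$ of this limit is $\sum_Iy(I)^k$.

The function $\psi$ is analytic at $(\delta-T,a)$. So we can move this base
point slightly, changing the Taylor coefficients of degree at most $d$
arbitrarily little, to a point where $\Gamma$ does not divide by zero. There we
run $\Gamma$, followed by the division by $x$, on power series in $y$ truncated
at degree~$d$, as in Strassen's elimination of divisions~\cite{strassen}. This
gives a division-free circuit of size $O(d^2s)$, with real constants, for the
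homogeneous parts of degrees $0,\dots,d$.

Next, divide the $k$-th part by $k!$ and add up the parts. The result
approximates the truncation at degree $d$ of $\sum_Ie^{y(I)}$. Substitute for
each $y_\ell$ the Taylor polynomial of degree $d$ of $\ln(1+z_\ell)$, and
truncate at degree $d$ again. This is a fixed linear map on the coefficients,
and it keeps the circuit size polynomial. So we get arbitrarily good approximations of
\[
  \sum_I\prod_{\ell\in I}(1+z_\ell)=\per(1+z_1,\dots,1+z_n)
\]
by circuits whose size is bounded by a fixed polynomial in $d$. Shifting the
variables gives the permanent.

\myparagraph{Integer Roots.}
Take $r=s+1$, and let $P/Q$ be the output of $\Gamma$. Fix
$a_\ell=\beta^{D^\ell}$ and keep $x$ as a variable. The polynomial
$Q(x,a)\in\mathbb{Z}[x]$ is nonzero, because it is nonzero at $x=\beta$. It is
computed from $1$ and $x$ by $O(ms)$ additions, subtractions, and
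multiplications. The sums $a(I)$ are distinct, so $\lambda(x,a)$ has a pole at
$x=-a(I)$ for each nonempty $I$. Since $P=\lambda Q$, these $2^n-1$ integers are
roots of $Q(x,a)$. The $\tau$-conjecture gives $2^n-1\le(ms)^{O(1)}$, that is,
$s=2^{\Omega(m)}$.
\end{proof}

\section{Missing Material From Section~\ref{sec:approx}}\label{app:window}

\begin{proof}[Proof of Lemma~\ref{lem:window}]
For all $t,t'>0$ we have
\begin{equation}\label{eq:moments}
  \sigma^2(t)\le t\mu'(t)\le m
  \qquad\text{and}\qquad
  |\sigma^2(t)-\sigma^2(t')|\le|\mu(t)-\mu(t')| .
\end{equation}
The first bound holds because $(1-e^{-y})e^{-y}\le ye^{-y}\le1$. The second one
holds because $p(1-p)$ is $1$-Lipschitz on $[0,1]$ and all the $p_\ell$ are increasing.

Sort the weights so that $w_1\ge\dots\ge w_m$. Let $Y$ be the $i$-th smallest of
$X_1,\dots,X_m$; its density is $\sum_jg_j$. Put $t_{\min}=2^{-L}/w_i$ and
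$t_{\max}=L/w_i$. We have $p_\ell(t_{\min})\le2^{-L}$ for $\ell\ge i$, and
$q_\ell(t_{\max})\le2^{-L}$ for $\ell\le i$. Therefore
\begin{equation}\label{eq:crude}
  \prob[Y\le t_{\min}]\le m2^{-L},\qquad
  \prob[Y>t_{\max}]\le m2^{-L},\qquad
  \mu(t_{\min})\le i-\tfrac12\le\mu(t_{\max}).
\end{equation}

By~\eqref{eq:exp}, we can estimate $\mu(t)$ and $\sigma^2(t)$ within $\frac14$
using $O(mL)$ operations. Suppose that $\mu$ takes a value $y$ on a given
subinterval of $[t_{\min},t_{\max}]$. Then bisection finds a point $t$ there with
$|\mu(t)-y|\le\frac12$ in $O(L)$ steps. Indeed, if the estimate at the midpoint
is within $\frac14$ of $y$ then we stop, and otherwise we know which half to
keep. As $\mu'\le m/t_{\min}$ and $t_{\max}/t_{\min}=L2^L$, after $O(L)$ steps
$\mu$ varies by at most $\frac12$ on the remaining interval.

We first bisect with $y=i-\frac12$ and get a point $t_0$ with
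$|\mu(t_0)-i|\le1$. Let $V$ be the estimate of $\sigma^2(t_0)$, and let $K$ be
the least integer with $K\ge L$ and $K^2\ge V+1$. If the estimate of
$\mu(t_{\min})$ is at least $i-KL-\frac14$, we set $t_-=t_{\min}$. Otherwise,
$\mu$ takes the value $i-KL$ on $[t_{\min},t_0]$, and we get $t_-$ by bisection
with this target. Symmetrically, $t_+$ is either $t_{\max}$ or the result of
bisection on $[t_0,t_{\max}]$ with target $i+KL$. Altogether, we use $O(mL^2)$
operations. On $[t_-,t_+]$ we have $|\mu(t)-i|\le KL+\frac12$, and so,
by~\eqref{eq:moments},
\begin{equation}\label{eq:variance}
  |\sigma^2(t)-\sigma^2(t_0)|\le KL+2 .
\end{equation}
We now check the three properties.

\begin{enumerate}
\item By~\eqref{eq:variance}, on $[t_-,t_+]$ we have $\sigma^2(t)\le K^2+KL+2\le3K^2$.

\item The integral equals $\prob[Y\le t_-]+\prob[Y>t_+]$. If $t_-=t_{\min}$, then
  the first term is at most $m2^{-L}$ by~\eqref{eq:crude}. Otherwise,
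  $Y\le t_-$ means that $N(t_-)\ge i$, which implies
  $N(t_-)-\mu(t_-)\ge KL-1$. By Bernstein's inequality, a sum of independent
  indicators with variance $\sigma^2$ deviates from its mean by at least $u$, in
  a given direction, with probability at most $\exp(-u^2/(2\sigma^2+2u/3))$. Hence
  \[
    \prob[Y\le t_-]\le\exp\Bigl(-\frac{(KL-1)^2}{7K^2}\Bigr)
    \le e^{-(L-1)^2/7}\le2^{-L}.
  \]
  The term $\prob[Y>t_+]=\prob[N(t_+)<i]$ is bounded in the same way.

\item If $K<4L$, then $\ln(t_+/t_-)\le\ln(L2^L)\le2L\le8L^2/K$. If $K\ge4L$, then
  the minimality of $K$ gives $\sigma^2(t_0)\ge(K-1)^2-2$. Since $K\ge40$,
  inequality~\eqref{eq:variance} yields $\sigma^2(t)\ge(K-1)^2-KL-4\ge K^2/2$ on
  $[t_-,t_+]$. Integrating $\mu'(t)\ge\sigma^2(t)/t$, we get
  \[
    \tfrac12K^2\ln(t_+/t_-)\le\mu(t_+)-\mu(t_-)\le2KL+1,
  \]
  and again $\ln(t_+/t_-)\le8L^2/K$.\qedhere
\end{enumerate}
\end{proof}

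\end{document}
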